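# A Short Proof of the Last-Iterate Rates of a Randomized Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\mathcal O(n/k)$ convergence theorem of Tran-Dinh and Liu for their randomized block-coordinate primal-dual algorithm. The multiplier update can be summed in closed form, after which the analysis consists of three convexity inequalities and one completed square. This gives their bounds on the primal objective, the feasibility violation and the expected gap, with the same constants. Their fourth bound, on the expected dual residual, is false with the stated constant, as we show by an example. We prove it with that constant multiplied by 19. The same argument gives $\mathcal O(n^2/k^2)$ rates under strong convexity.

## 1. Introduction

This paper concerns the convex program
$$F^\star:=\min_{x,w}\Big\{F(x,w):=h(x)+\sum_{i=1}^nf_i(x_i)+g(w)\ \ \text{s.t.}\ \ Kx+Bw=b\Big\},\tag{P}$$
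in which $x$ has $n$ blocks and only $h$ is assumed smooth. With the Lagrangian $\mathcal L(x,w,y):=F(x,w)+\langle y,Kx+Bw-b\rangle$, its dual is
$$D^\star:=\max_yD(y),\qquad D(y):=\inf_{x,w}\mathcal L(x,w,y).\tag{D}$$
Tran-Dinh and Liu [12] proposed a method for this pair that updates one random block of $x$ per iteration. Their main theorem [12, Theorem 3.1] gives $\mathcal O(n/k)$ rates, with the primal rates on the last iterate. Our aim is a simpler proof for the same algorithm and step sizes.

**Motivation.** The proof in [12] passes through five lemmas, a Lyapunov function built on the augmented Lagrangian, and four coupled conditions on the parameters. Much of this work serves to track the multiplier. However, for the parameters of the theorem, the multiplier is an explicit affine function of the current constraint residual, so there is no need to track it.

**Related work.** The idea of eliminating the multiplier comes from Malitsky [7], who rewrote the Chambolle–Pock method as a primal penalty method. The closest analysis to ours is its block-coordinate extension by Luke and Malitsky [6], for a different algorithm with uniform sampling and without $h$ or $w$; see also [3]. Sabach and Teboulle [11] give short non-ergodic analyses of deterministic Lagrangian methods.

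Our treatment of the block step is standard. It uses the three-point inequality as in [13], the convex combination of [4], and non-uniform sampling as in [2, 9, 12]. In the general convex case, that combination is the ergodic average of Gao, Xu and Zhang [5]. The difficulty of exchanging a supremum and an expectation in such analyses was pointed out in [1]. We isolate a martingale to handle it, as is done there and in [8].

**Contribution.**

- (a) We obtain the objective, feasibility and gap bounds of [12, Theorem 3.1], with unchanged constants, from one estimate (Subsections 5.1–5.3). The same estimate gives the dual bound, with unchanged constant, at the mean of the dual iterate.
- (b) We show that the bound on the expected dual residual fails as stated, and we prove it up to an absolute factor.
- (c) We derive the rates of the strongly convex variant [12, Theorem 3.2] from the same estimate. Remark 2 compares the constants.

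**Comparison.** Our proof uses no augmented Lagrangian, no recursion for the distance to a dual point, and no array of averaging coefficients. The identity (9) replaces the expansion of the penalty term and the dual estimate in [12, Lemmas 5.3 and 5.4]. Subsection 5.4 has no counterpart in [12]: it replaces an invalid step there and is needed only for (b). We use no result of [12].

**Content.** Section 2 fixes notation and assumptions. Section 3 states the algorithm and the theorems. Section 4, which the proofs do not use, shows why two corrections to the original statement are necessary. Section 5 contains the proofs.

## 2. Assumptions and Background

### 2.1. Notation

All spaces are Euclidean. We put $f(x):=\sum_if_i(x_i)$ and let $K_i$ be the $i$-th column block of $K$. For positive weights $\alpha_i$, we write $\|x\|_\alpha^2:=\sum_i\alpha_i\|x_i\|^2$.

The indices $i_0,i_1,\dots$ are independent, with $\mathbb P(i_k=i)=q_i>0$. We set $\theta:=\min_iq_i$, and $\mathbb E_k$ denotes expectation given $i_0,\dots,i_{k-1}$.

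### 2.2. Assumptions and optimality measure

**Assumption 2.1.** The functions $f_i$ and $g$ are proper, closed and convex. The function $h$ is convex and differentiable, and $\nabla_ih$ is $L_{h,i}$-Lipschitz in $x_i$. The Lagrangian has a saddle point $(x^\star,w^\star,y^\star)$.

In [12], the saddle point is supplied by a Slater condition. Its existence gives $D^\star=F^\star$ and
$$\mathcal L(x^\star,w^\star,y)=F^\star\le\mathcal L(x,w,y^\star)\quad\text{for all }x,w,y.\tag{1}$$

Let $\mathcal D_h(x,x'):=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle\ge0$. If $x$ and $x'$ differ only in block $i$, the descent lemma gives $\mathcal D_h(x,x')\le\frac12L_{h,i}\|x-x'\|^2$. One block gradient step on the nonnegative function $\mathcal D_h(\cdot,x')$ then shows that
$$\|\nabla_ih(x)-\nabla_ih(x')\|^2\le2L_{h,i}\,\mathcal D_h(x,x')\quad\text{for all }x,x'.\tag{2}$$

**Expected gap.** For a compact set $\mathcal Z=\mathcal X\times\mathcal W\times\mathcal Y$ containing a saddle point, let
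$$\mathcal G_{\mathcal Z}(x',w',y'):=\sup_{(x,w,y)\in\mathcal Z}\mathbb E\big[\mathcal L(x',w',y)-\mathcal L(x,w,y')\big].$$

## 3. The Algorithm and Its Convergence Guarantees

### 3.1. The algorithm and the main idea

Fix weights $\sigma_i>0$, and let $\bar L_\sigma:=\max_i\|K_i\|^2/\sigma_i$ and $L^h_\sigma:=\max_iL_{h,i}/\sigma_i$, not both zero. Given $\rho_0>0$ and a sequence $\tau_k$ with $\tau_0=\theta$, define $\rho_k$ (for $k\ge-1$) and $\lambda_k$ by
$$\rho_{k-1}=(1-\tau_k)\rho_k,\qquad\lambda_k:=\frac{\tau_k}{\theta}\big(L^h_\sigma+2\bar L_\sigma\rho_k\big).$$
Write $u^k:=Kx^k+Bw^k-b$.

**Algorithm 1** (Tran-Dinh and Liu). Choose $x^0,w^0,\hat y^0$, and set $z^0:=x^0$ and $\bar y^0:=\hat y^0$. For $k=0,1,\dots$:

1. $\hat x^k:=(1-\tau_k)x^k+\tau_kz^k$.
2. $w^{k+1}\in\arg\min_w\big\{g(w)+\langle\hat y^k,Bw\rangle+\frac{\rho_k}2\|K\hat x^k+Bw-b\|^2\big\}$.
3. $y^{k+1}:=\hat y^k+\rho_k(K\hat x^k+Bw^{k+1}-b)$ and $\bar y^{k+1}:=(1-\tau_k)\bar y^k+\tau_ky^{k+1}$.
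4. With $G^k:=\nabla h(\hat x^k)+K^\top y^{k+1}$, set $z_i^{k+1}:=\operatorname{prox}_{f_i/(\lambda_k\sigma_i)}\big(z_i^k-G_i^k/(\lambda_k\sigma_i)\big)$ for $i=i_k$, and $z_i^{k+1}:=z_i^k$ otherwise.
5. $x^{k+1}:=\hat x^k+\frac{\tau_k}\theta\Delta^k$, where $\Delta^k:=z^{k+1}-z^k$.
6. $\hat y^{k+1}:=\hat y^k+\frac{\rho_k}2\big(u^{k+1}-(1-\tau_k)u^k\big)$.

In the notation of [12], $z^k=\tilde x^k$ and $\lambda_k=\tau_k/(\tau_0\beta_k)$. As there, Step 2 is assumed solvable. Its solution is selected by a fixed rule, so each iterate takes finitely many values. We also assume that $F(x^0,w^0)$ and $D(\hat y^0)$ are finite, since otherwise the bounds below are vacuous.

**Main idea.** Step 6 says that $\hat y^k-\frac12\rho_{k-1}u^k$ does not depend on $k$. The convexity inequalities for $f$, $h$ and $g$ add up to a single coupling term, a multiple of $\langle y^{k+1},\rho_ku^{k+1}-\rho_{k-1}u^k\rangle$. Once $\hat y^k$ is eliminated, this term telescopes, up to a square that the proximal term absorbs.

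### 3.2. Guarantees under general convexity

For a parameter $\mu\ge0$ specified in each theorem, put
$$\begin{aligned}\mathcal E(x,y):={}&F(x^0,w^0)-D(\hat y^0)+\tfrac2{\rho_0}\|y-\hat y^0\|^2+\tfrac1{\rho_0}\|\hat y^0\|^2\\&+\tfrac{\rho_0(2-\theta)}2\|u^0\|^2+\tfrac{(\lambda_0+\mu)\theta}2\|x-x^0\|^2_{\sigma/q}.\end{aligned}$$
Let $\mathcal E_0:=\mathcal E(x^\star,y^\star)$ and $A_k:=\rho_{k-1}/\rho_0$.

For the dual bounds only, we assume that $\|x-x^0\|_{\sigma/q}^2\le M_0$ on $\operatorname{dom}f$. We then define $\mathcal F_0$ as $\mathcal E_0$ with $M_0$ in place of $\|x^\star-x^0\|^2_{\sigma/q}$. This covers the hypothesis of [12] that $(f+h)^*$ is globally $M$-Lipschitz. Indeed, that hypothesis is equivalent to $\|x\|\le M$ on $\operatorname{dom}f$ [10, Corollary 13.3.3], so one can take $M_0=\sup_{\|x\|\le M}\|x-x^0\|^2_{\sigma/q}$.

The following theorem is proved in Subsections 5.3 and 5.4.

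**Theorem 3.1.** *Under Assumption 2.1, let $\tau_k=\theta/(\theta k+1)$ and $\mu=0$, so that $A_k=\theta k+1-\theta$. For all $k\ge1$,*
$$\begin{aligned}\big|\mathbb E[F(x^k,w^k)]-F^\star\big|&\le\frac{\mathcal E_0+\|y^\star\|(2\mathcal E_0/\rho_0)^{1/2}}{A_k},\\ \mathbb E\|Kx^k+Bw^k-b\|^2&\le\frac{2\mathcal E_0}{\rho_0A_k^2},\\ \mathcal G_{\mathcal Z}(x^k,w^k,\bar y^k)&\le\frac{\sup_{\mathcal X\times\mathcal Y}\mathcal E}{A_k}.\end{aligned}\tag{3}$$
*If $M_0<\infty$, then also, with $C=19$,*
$$D^\star-D(\mathbb E\bar y^k)\le\frac{\mathcal F_0}{A_k},\qquad\mathbb E\big[D^\star-D(\bar y^k)\big]\le\frac{C\mathcal F_0}{A_k}.\tag{4}$$

**Remark 1.** The bounds (3) are exactly those of [12, Theorem 3.1]. Our statement differs from the printed one in two ways.

- The printed statement has $\tau_k=\tau_0/(k+1)$ and an unweighted norm in $M_0$, whereas its proof uses the rule and the norm above. We follow the proof. With the printed rule, the rate fails (Subsection 4.1).
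- It asserts the second bound of (4) with $C=1$. Its proof takes an inequality valid for each fixed $(x,w)$ and evaluates it at a minimizer of $\mathcal L(\cdot,\cdot,\bar y^k)$, which is random. Deterministic comparison points give the first bound of (4). The second is false with $C=1$ (Subsection 4.2). We have not optimized the value 19.

### 3.3. Guarantees under strong convexity

The next theorem is proved in Subsection 5.5.

**Theorem 3.2.** *Under Assumption 2.1, let each $f_i$ be $\mu_{f_i}$-strongly convex, and suppose that $\mu:=4\rho_0\bar L_\sigma\le\mu_\sigma$, where $\mu_\sigma:=\min_i\mu_{f_i}/\sigma_i>0$. Let*
$$\tau_k=\tfrac12\tau_{k-1}\big((\tau_{k-1}^2+4)^{1/2}-\tau_{k-1}\big).$$
*Then, for $k\ge1$, we have $A_k\ge\frac14(\theta(k-1)+2)^2$ and (3) holds. If $M_0<\infty$, then (4) holds with $C=2+2880\lambda_0/\mu_\sigma$.*

**Remark 2.** Since $\mu\sigma_i\le\mu_{f_i}$, our $\mathcal E$ is at most its counterpart in [12, Theorem 3.2], and (3) contains what the argument there yields. The printed statement has $k$ in place of $k-1$, omits a factor 4 in the feasibility and gap bounds, and has $C=1$. That argument does not give these smaller constants, and we do not claim them. We do not know whether $C$ can be made absolute in this case.

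## 4. Two Examples

In both examples, $n=2$, $q_i=\frac12$, $\sigma_i=\rho_0=1$, $g=0$, $B=0$ and $\hat y^0=0$.

### 4.1. The printed rule for $\tau_k$

Take $K=0$, $b=0$, $h=\frac12\|\cdot\|^2$ and $x^0=(1,1)$. Let $f_i(t)=t$ with domain $[0,1]$, so that $F^\star=0$.

With $\tau_k=1/(2k+2)$, the vectors $p^k:=x^k-z^k/k$ satisfy $p^1=0$ and $p^{k+1}=(1-\tau_k)p^k+z^k/(2k)$. All $z^k$ are nonnegative, and one coordinate of $z^1$ equals 1. Hence $F(x^k,w^k)\ge\frac12\prod_{j=2}^{k-1}(1-\tau_j)$, which is of order $k^{-1/2}$.

### 4.2. The dual bound fails with $C=1$

In this example, a quickly decaying mode injects sampling noise into a slowly rotating one. After half a turn, that noise appears in $\bar y^k$ with doubled size.

**The instance.** Let $h=0$ and $x^0=0$, and let each $f_i$ be the indicator of the ball of radius $\varrho$ about the origin of $\mathbb R^3$. Let both blocks of $x^\star$ equal $(t,1,0)$, and put $e_\pm:=((0,1,0),(0,\pm1,0))$. Let $H$ be the symmetric matrix with eigenvalue

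- $\frac14$ on the two third coordinates;
- $\frac1{20}$ on $e_+$ (the fast mode);
- $\eta$ on $e_-$ and on the two first coordinates (the slow modes).

Set $K:=2H^{1/2}$ and $b:=Kx^\star$. Our choice of $\varrho$ will make $x^\star$ interior. Then $\bar L_\sigma=1$, $y^\star=0$, $M_0=4\varrho^2$, and
$$\mathcal F_0=2\varrho^2+\tfrac3{10}+6\eta t^2.$$
We fix $t$ and let $\eta\to0$, with $\omega:=(3\eta/4)^{1/2}$ and $N:=\lfloor\pi/\omega\rfloor$.

First run the method of Theorem 3.1 without the balls. Put $Z^k:=z^k-x^\star$ and $\nu^k:=-\frac14Ky^{k+1}$. Then $\Delta^k=\nu^k+\xi^k$ with $\xi^k:=\chi_kJ\nu^k$, where the $\chi_k$ are independent fair signs and $J$ negates the second block. The identities (7) and (8) below give
$$Z^{k+1}=Z^k+\Delta^k,\qquad\nu^{k+1}=\nu^k-H\big(\tfrac34Z^k+2\Delta^k\big),\qquad\nu^0=Hx^\star.$$
The third coordinates remain zero.

**The fast mode.** Without noise, the coefficients $(\alpha_k,\dot\alpha_k)$ of $e_+$ in $(Z^k,\nu^k)$ start at $(-1,\frac1{20})$ and obey
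$$\alpha_{k+1}=\alpha_k+\dot\alpha_k,\qquad\dot\alpha_{k+1}=\tfrac9{10}\dot\alpha_k-\tfrac3{80}\alpha_k.$$
This recursion has spectral radius $\sqrt{15/16}$. The form $93\alpha^2+96\alpha\dot\alpha+2560\dot\alpha^2$ decreases by exactly $307\dot\alpha_k^2$ at step $k$, so $\sum_k\dot\alpha_k^2=94.6/307$. Thus $U_k:=\sum_{j<k}\chi_j\dot\alpha_j$ is uniformly bounded, and $\mathbb EU_\infty^2>\frac3{10}$.

**The slow modes.** In each slow mode, the pair $Y^k:=(Z^k,\nu^k/\omega)$ satisfies
$$Y^k=T^k\Big(Y^0+\sum_{j<k}T^{-j-1}\binom{1}{-2\eta/\omega}\xi^j\Big),\qquad T:=\begin{pmatrix}1&\omega\\-\omega&1-2\eta\end{pmatrix}.\tag{5}$$
For $|k|\le N$, the matrix $T^k$ is within $O(\sqrt\eta)$ of a rotation through the angle $k\omega$.

Let $P_{\rm f}$ and $P_{\rm s}$ be the fast and slow parts of $\sum_{k<N}\mathbb E\|\nu^k\|^2$. The $\xi^j$ are martingale differences, so (5) gives $P_{\rm s}=O(N\omega^2)(1+P_{\rm f}+P_{\rm s})$. Since $J$ swaps $e_+$ and $e_-$, only slow noise drives the fast mode. By stability, its mean square deviation from $(\alpha_k,\dot\alpha_k)$, summed over $k\le N$, is $O(P_{\rm s})$. Hence $P_{\rm f}=O(1+P_{\rm s})$, so $P_{\rm s}=O(\sqrt\eta)$ and
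$$\sum_{k<N}\mathbb E\|\xi^k-\chi_k\dot\alpha_ke_-\|^2\to0.$$

Now apply Doob's inequality to the sum in (5), noting that $T^{-j-1}\to I$ for fixed $j$. Up to errors that vanish in probability, uniformly in $k\le N$, the two blocks of $z^k$ are
$$\big(t-t\cos k\omega,\ \ 1+\alpha_k\pm U_k\cos k\omega,\ \ 0\big).$$

**The dual residual.** The middle entry is bounded in absolute value by an absolute constant $c_0\ge1$. Choose $\varrho^2:=4t^2+c_0^2+1$. With probability tending to one, the balls are then inactive up to time $N$.

On this event, $A_NK\bar y^N=-2V$, where $V:=\sum_{k<N}\nu^k=z^N-\sum_{k<N}\xi^k$. The blocks of $V$ tend to $(2t,1\mp2U_\infty,0)$. Therefore, in probability,
$$\begin{aligned}A_N\big(D^\star-D(\bar y^N)\big)&=2\sum_i\big(\varrho\|V_i\|-\langle V_i,x_i^\star\rangle\big)\\&=\sum_i\big(\varrho^2+\|V_i-x_i^\star\|^2-\|x_i^\star\|^2-(\varrho-\|V_i\|)^2\big)\\&\to2\varrho^2+8U_\infty^2-2-O(t^{-2}).\end{aligned}$$
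The left side is nonnegative. By Fatou's lemma, its expectation has lower limit at least $2\varrho^2+\frac25-O(t^{-2})$. This exceeds $\mathcal F_0$ when $t$ is large and $\eta$ is then small enough.

## 5. Proofs of the Main Results

### 5.1. Preliminaries: eliminating the multiplier

Use $\sqrt{\sigma_i}\,x_i$ and $y/\sqrt{\rho_0}$ as variables, and multiply the constraint by $\sqrt{\rho_0}$. This preserves the algorithm and the claims, so we may assume that $\sigma_i=\rho_0=1$. Write $L:=L_\sigma^h$ and $\kappa:=\bar L_\sigma$, and put
$$a_k:=\tau_kA_{k+1}/\theta,\qquad\Lambda_k:=a_k(\lambda_k+\mu),\qquad\Lambda_{-1}:=\Lambda_0.$$
Then $A_0=1-\theta$, $a_0=1$, $A_{k+1}=A_k+\theta a_k$ and $\lambda_k=\tau_kL/\theta+2\kappa a_k$.

We use only the following further properties of the parameters, for $k\ge1$:
$$(1-\theta)a_k\le a_{k-1}\le a_k,\qquad\Lambda_k-\theta\mu a_k\le\Lambda_{k-1},\qquad\tau_k\le\min\Big\{\tau_{k-1},\frac{2\theta}{\theta k+2}\Big\}.\tag{6}$$
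In Theorem 3.1 they are immediate, because $a_k=1$ and $\Lambda_k=\lambda_k$ is nonincreasing.

Define
$$s^k:=A_ku^k,\qquad e^k:=a_kK\Delta^k,\qquad\varepsilon^k:=\tfrac12(s^{k+1}-s^k)-e^k,$$
and let $c:=\hat y^0-\frac12s^0$ and $Q(s):=\langle c,s\rangle+\frac34\|s\|^2$.

**Lemma 5.1.** *For all $k\ge0$ and $N\ge1$,*
$$A_{k+1}x^{k+1}-A_kx^k=a_k\big(z^{k+1}-(1-\theta)z^k\big),\tag{7}$$
$$\hat y^k=c+\tfrac12s^k,\qquad y^{k+1}=\hat y^k+s^{k+1}-e^k,\tag{8}$$
$$\langle y^{k+1},s^{k+1}-s^k\rangle=Q(s^{k+1})-Q(s^k)+\|\varepsilon^k\|^2-\|e^k\|^2,\tag{9}$$
$$A_Nf(x^N)-A_0f(x^0)\le\sum_{k<N}a_k\big(f(z^{k+1})-(1-\theta)f(z^k)\big).\tag{10}$$

*Proof.* Steps 1 and 5 give (7). Step 6 reads $\hat y^{k+1}-\hat y^k=\frac12(s^{k+1}-s^k)$, which with Steps 3 and 5 gives (8). Thus
$$y^{k+1}=c+\tfrac34(s^{k+1}+s^k)+\tfrac14(s^{k+1}-s^k)-e^k,$$
and (9) follows by completing the square. Summing (7) gives
$$A_Nx^N=a_{N-1}z^N+\sum_{k=1}^{N-1}\big(a_{k-1}-(1-\theta)a_k\big)z^k.$$
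The coefficients are nonnegative and sum to $A_N$, so (10) is Jensen's inequality. ∎

### 5.2. The key estimate

Let $d_i^k$ be the displacement that Step 4 would give block $i$ if it were drawn. Then $d^k$ is known before $i_k$ is drawn, and $\Delta_i^k=\mathbf 1_{\{i=i_k\}}d_i^k$.

The next two quantities matter only for the expected dual residual. The first collects nonnegative terms that could otherwise be discarded:
$$S_k:=\big(\kappa a_k^2\|\Delta^k\|^2-\|e^k\|^2\big)+\|\varepsilon^k\|^2+A_k\mathcal D_h(x^k,\hat x^k)+\frac{a_k\lambda_k}2\sum_i(q_i-\theta)\|d_i^k\|^2.$$
Its first term is nonnegative because $\Delta^k$ has at most one nonzero block. The second is the mean-zero martingale
$$m^N:=\sum_{k<N}\Lambda_k\zeta^k,\qquad\zeta_i^k:=\theta\big(d_i^k-\Delta_i^k/q_i\big).$$

**Lemma 5.2.** *Suppose that (6) holds and that $f$ is $\mu$-strongly convex, where $\mu=0$ is allowed. Fix $N\ge1$ and $y$, and let $(x,w)\in\operatorname{dom}F$ be any function of $i_0,\dots,i_{N-1}$. Then*
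$$\mathbb E\Big[A_N\big(\mathcal L(x^N,w^N,y)-\mathcal L(x,w,\bar y^N)\big)+\tfrac12\|s^N\|^2+\sum_{k<N}S_k\Big]\le\mathbb E\big[\mathcal E(x,y)+\langle m^N,x\rangle\big].\tag{11}$$
*If $x$ is deterministic, the right side equals $\mathcal E(x,y)$.*

*Proof.* Fix $k<N$. Put $\delta_k:=\frac12\|x-z^k\|^2_{\theta/q}$ and
$$X:=A_{k+1}x^{k+1}-A_kx^k-\theta a_kx,\qquad W:=A_{k+1}w^{k+1}-A_kw^k-\theta a_kw.$$

*The function $g$.* Step 2 gives $-B^\top y^{k+1}\in\partial g(w^{k+1})$. Hence
$$A_{k+1}g(w^{k+1})-A_kg(w^k)-\theta a_kg(w)\le-\langle y^{k+1},BW\rangle.\tag{12}$$

*The function $h$.* Expand the three values of $h$ around $\hat x^k$. The descent lemma at $x^{k+1}$ and convexity at $x$ give
$$\begin{aligned}A_{k+1}h(x^{k+1})-A_kh(x^k)-\theta a_kh(x)\le{}&\langle\nabla h(\hat x^k),X\rangle-A_k\mathcal D_h(x^k,\hat x^k)\\&+\big(\tfrac12a_k\lambda_k-\kappa a_k^2\big)\|\Delta^k\|^2.\end{aligned}\tag{13}$$

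*The function $f$.* Let $\psi_i:=f_i+\langle G_i^k,\cdot\rangle$ and $\psi:=f+\langle G^k,\cdot\rangle$. By strong convexity of the proximal subproblem, for every $p$,
$$\psi_i(z_i^k+d_i^k)+\tfrac{\lambda_k}2\|d_i^k\|^2+\tfrac{\lambda_k+\mu}2\|p-z_i^k-d_i^k\|^2\le\psi_i(p)+\tfrac{\lambda_k}2\|p-z_i^k\|^2.$$
Take $p=x_i$ with weight $\theta$ and $p=z_i^k$ with weight $q_i-\theta$, and sum over $i$:
$$\begin{aligned}&\mathbb E_k\big[\psi(z^{k+1})+\tfrac{\lambda_k}2\|\Delta^k\|^2\big]-(1-\theta)\psi(z^k)-\theta\psi(x)+\tfrac{\lambda_k}2\sum_i(q_i-\theta)\|d_i^k\|^2\\&\qquad\le(\lambda_k+\mu)\cdot\tfrac\theta2\big(\|x-z^k\|^2-\|x-z^k-d^k\|^2\big)-\tfrac{\theta\mu}2\|x-z^k\|^2.\end{aligned}$$
Expanding the squares shows that the factor multiplying $\lambda_k+\mu$ equals $\delta_k-\delta_{k+1}+\langle\zeta^k,x\rangle$, plus a mean-zero term that does not involve $x$. Also, $\frac12\|x-z^k\|^2\ge\delta_k$. Multiplying by $a_k$ and using (6) and (7), we get
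$$\begin{aligned}a_k\mathbb E\big[f(z^{k+1})-(1-\theta)f(z^k)-\theta f(x)\big]\le\mathbb E\Big[&-\langle G^k,X\rangle-\tfrac{a_k\lambda_k}2\Big(\|\Delta^k\|^2+\sum_i(q_i-\theta)\|d_i^k\|^2\Big)\\&+\Lambda_{k-1}\delta_k-\Lambda_k\delta_{k+1}+\Lambda_k\langle\zeta^k,x\rangle\Big].\end{aligned}\tag{14}$$

*Summation.* The terms of (12)–(14) that contain $X$ or $W$ add up to
$$-\langle y^{k+1},KX+BW\rangle=\theta a_k\langle y^{k+1},Kx+Bw-b\rangle-\langle y^{k+1},s^{k+1}-s^k\rangle.$$
The last term is given by (9). The first combines with $\theta a_kF(x,w)$ into $\theta a_k\mathcal L(x,w,y^{k+1})$, and by Step 3,
$$\sum_{k<N}\theta a_k\mathcal L(x,w,y^{k+1})=A_N\mathcal L(x,w,\bar y^N)-A_0\mathcal L(x,w,\hat y^0).$$
Now sum (12)–(14) over $k<N$, and use (10) and $\mathcal L(x,w,\hat y^0)\ge D(\hat y^0)$:
$$\begin{aligned}&\mathbb E\Big[A_N\big(F(x^N,w^N)-\mathcal L(x,w,\bar y^N)\big)+Q(s^N)+\sum_{k<N}S_k\Big]\\&\qquad\le A_0\big(F(x^0,w^0)-D(\hat y^0)\big)+Q(s^0)+\mathbb E\big[\Lambda_0\delta_0+\langle m^N,x\rangle\big].\end{aligned}$$

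*The constant.* Add $\|y-c\|^2$ to both sides. By (8),
$$Q(s^k)+\|y-c\|^2=\langle y,s^k\rangle+\tfrac12\|s^k\|^2+\|y-\hat y^k\|^2,$$
so the left side is now at least that of (11). Let $\Gamma:=\mathcal L(x^0,w^0,\hat y^0)-D(\hat y^0)$. Then
$$0\le\Gamma\le F(x^0,w^0)-D(\hat y^0)+\|\hat y^0\|^2+\tfrac14\|u^0\|^2.\tag{15}$$
The terms on the right outside the expectation total
$$(1-\theta)\big(\Gamma+\langle y-\hat y^0,u^0\rangle\big)+\tfrac{(1-\theta)^2}2\|u^0\|^2+\|y-\hat y^0\|^2\le\Gamma+2\|y-\hat y^0\|^2+\tfrac{3-2\theta}4\|u^0\|^2.$$
By (15), this is at most $\mathcal E(x,y)-\Lambda_0\delta_0$. ∎

### 5.3. Proof of Theorem 3.1: the bounds with unchanged constants

The gap bound is the supremum of (11) over deterministic $(x,w,y)\in\mathcal Z$.

At $(x^\star,w^\star,y^\star)$, all three terms on the left of (11) are nonnegative by (1). Therefore
$$\mathbb E\|s^N\|^2\le2\mathcal E_0,\qquad0\le A_N\mathbb E\big[F(x^N,w^N)-F^\star\big]+\mathbb E\langle y^\star,s^N\rangle\le\mathcal E_0,\qquad\sum_k\mathbb ES_k\le\mathcal E_0.\tag{16}$$
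The first inequality is the feasibility bound. The first two give the objective bound by Cauchy–Schwarz.

Finally, take $y=y^\star$ and any deterministic $(x,w)\in\operatorname{dom}F$. Since $\mathcal L$ is affine in its last argument, (1) and (11) give $A_N\big(D^\star-\mathcal L(x,w,\mathbb E\bar y^N)\big)\le\mathcal F_0$. The supremum over $(x,w)$ is the first bound of (4). ∎

### 5.4. Proof of Theorem 3.1: the expected dual residual

Here $x$ must be random, so we need the variance of $m^N$. With a strictly smaller step size, $S_k$ would contain a multiple of $\|\Delta^k\|^2$, and (16) would suffice. The next lemma supplies this bound at the step size of [12].

**Lemma 5.3.** *Under the hypotheses of Lemma 5.2, if $M_0<\infty$, then $\sum_k\lambda_k^2\,\mathbb E\|\Delta^k\|^2\le160\lambda_0\mathcal F_0$.*

*Proof.* Put $R^2:=\theta M_0$. By (15) and (16), each of $\Gamma$, $\frac12\lambda_0R^2$, $\frac12\mathbb E\|s^1\|^2$ and $\sum_k\mathbb ES_k$ is at most $\mathcal F_0$.

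*A recursion.* Let $v^k:=-G^k-\lambda_kd^k\in\partial f(z^k+d^k)$, and consider the Fenchel gaps
$$\varphi_i(z,v):=f_i(z)+f_i^*(v)-\langle z,v\rangle\ge0,\qquad\Phi_k:=\sum_iq_i\varphi_i(z_i^k,v_i^k).$$
Since $z_i^k+d_i^k\in\partial f_i^*(v_i^k)$, for $k\ge1$ we have
$$\varphi_i(z_i^k,v_i^k)\le\varphi_i(z_i^k,v_i^{k-1})+\langle v_i^k-v_i^{k-1},d_i^k\rangle.$$
The first term on the right is zero if $i=i_{k-1}$, and is $\varphi_i(z_i^{k-1},v_i^{k-1})$ otherwise. Thus
$$\mathbb E\Phi_k\le(1-\theta)\mathbb E\Phi_{k-1}+\mathbb E\sum_iq_i\langle v_i^k-v_i^{k-1},d_i^k\rangle.\tag{17}$$

Define $\gamma^k:=y^{k+1}-c-\frac32s^k$ and $r^k:=\lambda_kd^k-2K^\top\gamma^k$. Both are known before $i_k$ is drawn. By (8),
$$\gamma^k=e^k+2\varepsilon^k,\qquad y^{k+1}-y^k=\gamma^k+2\gamma^{k-1}-3\varepsilon^{k-1}.$$
Consequently $v^k-v^{k-1}=-\frac32\lambda_kd^k+\tilde r^k$, where
$$\tilde r^k:=\tfrac12r^k+r^{k-1}+3K^\top\varepsilon^{k-1}-\nabla h(\hat x^k)+\nabla h(\hat x^{k-1}).$$
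Insert this in (17) and multiply by $\lambda_k$. We have $\|d^k\|_q^2=\mathbb E_k\|\Delta^k\|^2$, and $(1-\theta)\lambda_k\le\lambda_{k-1}$ by (6). Young's inequality therefore gives
$$\lambda_k\mathbb E\Phi_k+\lambda_k^2\mathbb E\|\Delta^k\|^2\le\lambda_{k-1}\mathbb E\Phi_{k-1}+\tfrac12\mathbb E\|\tilde r^k\|_q^2.\tag{18}$$

*The errors.* First consider $\mathcal H:=\sum_k(\tau_kL/\theta)^2\,\mathbb E\|d^k\|_q^2$. Since $q_i\le\theta^2/q_i+2(q_i-\theta)$ and $\|d^k\|_{\theta/q}\le2R$,
$$\|d^k\|_q^2\le4\theta R^2+\frac{4S_k}{a_k\lambda_k}.$$
By (6), $\sum_k\tau_k^2\le3\theta$ and $(\tau_kL/\theta)^2\le La_k\lambda_k$. Hence $\mathcal H\le12L^2R^2+4L\mathcal F_0\le28L\mathcal F_0$.

For a random sequence $p=(p^k)$, use the norm $[p]:=(\sum_k\mathbb E\|p^k\|_q^2)^{1/2}$. We have $\|r^k\|_q^2=\mathbb E_k\|r_{i_k}^k\|^2$, and for $i=i_k$,
$$r_i^k=\frac{\tau_kL}\theta\Delta_i^k+2a_k(\kappa I-K_i^\top K_i)\Delta_i^k-4K_i^\top\varepsilon^k.$$
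Because $0\preceq\kappa I-K_i^\top K_i\preceq\kappa I$, the last two terms have norms at most $2\sqrt{\kappa S_k}$ and $4\sqrt{\kappa S_k}$. Thus
$$[r]\le\sqrt{\mathcal H}+6\sqrt{\kappa\mathcal F_0},\qquad[K^\top\varepsilon]\le\sqrt{\kappa\mathcal F_0}.$$
For $k\ge1$ we have $A_k\ge1$, so (2) and the descent lemma give
$$\|\nabla h(\hat x^k)-\nabla h(x^k)\|_q^2\le2LS_k,\qquad\|\nabla h(x^k)-\nabla h(\hat x^{k-1})\|_q\le\frac{\tau_{k-1}L}\theta\|\Delta^{k-1}\|.$$
By the triangle inequality,
$$[\tilde r]\le\tfrac52\sqrt{\mathcal H}+\sqrt{2L\mathcal F_0}+12\sqrt{\kappa\mathcal F_0}\le\big(15\sqrt L+12\sqrt\kappa\big)\sqrt{\mathcal F_0}.$$
Since $\lambda_0=L+2\kappa$, this implies $[\tilde r]^2\le297\lambda_0\mathcal F_0$.

*The first step.* Using $x^1=z^1$, $y^1=\hat y^0+s^1-e^0$ and $\mathcal L(x^1,w^0,\hat y^0)\ge D(\hat y^0)$, we find
$$\begin{aligned}\Phi_0&=\mathbb E\big[f(x^0)-f(x^1)-\langle G^0,\Delta^0\rangle-\lambda_0\|\Delta^0\|^2\big]\\&\le\Gamma+\mathbb E\big[\langle e^0-s^1,e^0\rangle+(\tfrac L2-\lambda_0)\|\Delta^0\|^2\big]\le\Gamma+\tfrac12\mathbb E\|s^1\|^2-\tfrac{\lambda_0}4\mathbb E\|\Delta^0\|^2.\end{aligned}$$
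Hence $\Phi_0+\lambda_0\mathbb E\|\Delta^0\|^2\le8\mathcal F_0$. Summing (18) now bounds the series by $(8+\frac{297}2)\lambda_0\mathcal F_0$. ∎

To finish the proof of Theorem 3.1, let $x$ minimize $f+h+\langle K^\top\bar y^N,\cdot\rangle$. A minimizer exists because this function is closed and has bounded domain. In (11), set $y=y^\star$ and take the supremum over $w$ separately for each of the finitely many outcomes. By (1),
$$A_N\mathbb E\big[D^\star-D(\bar y^N)\big]\le\mathcal F_0+\mathbb E\langle m^N,x\rangle.\tag{19}$$
The increments of $m^N$ are orthogonal, and $\mathbb E_k\|\zeta^k\|^2_{q/\theta}=\theta\sum_i(1-q_i)\|d_i^k\|^2\le\mathbb E_k\|\Delta^k\|^2$. So
$$\mathbb E\|m^N\|_{q/\theta}^2\le\sum_{k<N}\Lambda_k^2\,\mathbb E\|\Delta^k\|^2.\tag{20}$$
In Theorem 3.1 we have $\Lambda_k=\lambda_k$, and Lemma 5.3 gives
$$\mathbb E\langle m^N,x\rangle=\mathbb E\langle m^N,x-x^0\rangle\le R\sqrt{160\lambda_0\mathcal F_0}\le18\mathcal F_0.$$
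With (19), this proves (4) for $C=19$. ∎

### 5.5. Proof of Theorem 3.2: the strongly convex case

The rule for $\tau_k$ gives $\tau_k^2=(1-\tau_k)\tau_{k-1}^2$. Hence $a_k=\theta/\tau_k$ and $A_{k+1}=a_k^2$. It also gives $a_{k-1}/a_k=\tau_k/\tau_{k-1}\in[1-\frac\theta2,1]$.

From $a_k^2-a_{k-1}^2=\theta a_k$ we get $a_k\ge1+\theta k/2$, which yields the bounds on $A_k$ and $\tau_k$. Since $\Lambda_k=L+2\kappa A_{k+1}+\mu a_k$ and $\mu=4\kappa$,
$$\Lambda_k-\Lambda_{k-1}=2\kappa\theta a_k+\mu(a_k-a_{k-1})\le\theta\mu a_k.$$
Thus (6) holds. Subsection 5.3, Lemma 5.3, (19) and (20) therefore apply unchanged.

It remains to bound the last term of (19). For $k<N$ we have $\Lambda_k\le3a_k\lambda_k\le3\sqrt{A_N}\,\lambda_k$, so $\mathbb E\|m^N\|_{q/\theta}^2\le1440A_N\lambda_0\mathcal F_0$. By strong convexity, the minimizer $x$ satisfies
$$\tfrac{\mu_\sigma}2\|x-x^\star\|^2_{\theta/q}\le\mathcal L(x^\star,w^\star,\bar y^N)-\mathcal L(x,w^\star,\bar y^N)\le D^\star-D(\bar y^N).$$
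Young's inequality then gives
$$\mathbb E\langle m^N,x\rangle=\mathbb E\langle m^N,x-x^\star\rangle\le\tfrac12A_N\mathbb E\big[D^\star-D(\bar y^N)\big]+1440\lambda_0\mathcal F_0/\mu_\sigma.$$
Substituting this in (19) completes the proof. ∎

## 6. Conclusions

In the method of Tran-Dinh and Liu, the multiplier is determined by the scaled constraint residual. After it is eliminated, one telescoping sum gives the objective, feasibility and gap bounds in both the convex and the strongly convex case. The expected dual residual has the same order, but it requires a variance estimate and, in the convex case, provably a larger constant. It remains open what the best such constant is, and whether it can be made independent of $L_\sigma^h/\mu_\sigma$ under strong convexity.

## References

[1] A. Alacaoglu, O. Fercoq and V. Cevher, *On the convergence of stochastic primal-dual hybrid gradient*, arXiv:1911.00799.

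[2] A. Alacaoglu, Q. Tran-Dinh, O. Fercoq and V. Cevher, *Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization*, arXiv:1711.03439.

[3] O. Bilenne, *Parametrization and convergence of a primal-dual block-coordinate approach to linearly-constrained nonsmooth optimization*, arXiv:2408.16424.

[4] O. Fercoq and P. Richtárik, *Accelerated, parallel, and proximal coordinate descent*, SIAM J. Optim. 25 (2015), 1997–2023.

[5] X. Gao, Y. Xu and S. Zhang, *Randomized primal-dual proximal block coordinate updates*, arXiv:1605.05969.

[6] D. R. Luke and Y. Malitsky, *Block-coordinate primal-dual method for the nonsmooth minimization over linear constraints*, arXiv:1801.04782.

[7] Y. Malitsky, *The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems*, arXiv:1706.02602.

[8] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. 19 (2009), 1574–1609.

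[9] Z. Qu and P. Richtárik, *Coordinate descent with arbitrary sampling I: Algorithms and complexity*, Optim. Methods Softw. 31 (2016), 829–857.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] S. Sabach and M. Teboulle, *Faster Lagrangian-based methods in convex optimization*, arXiv:2010.14314.

[12] Q. Tran-Dinh and D. Liu, *A new randomized primal-dual algorithm for convex optimization with optimal last iterate rates*, arXiv:2003.01322. All numbering and comments above refer to the arXiv version of October 2021.

[13] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.
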